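# LINEAR CONVERGENCE OF GRADIENT NORMS: STRONG CONVEXITY ALONG THE GRADIENT AND THE IMPOSSIBILITY OF ACCELERATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask on which functions every step of gradient descent contracts the norm of the gradient, and whether these functions can be minimized at an accelerated rate. They are exactly the functions that are strongly convex in the direction of their own gradient. Our main result is that this property gives no polynomial acceleration. For every $\delta>0$, a deterministic first-order method needs $\Omega(\kappa^{1-\delta}\log(1/\varepsilon))$ queries to reach relative accuracy $\varepsilon$ at condition number $\kappa$, even if the Polyak-Łojasiewicz inequality also holds.

## 1 INTRODUCTION AND BACKGROUND

Let $f:\mathbb R^n\to\mathbb R$ be $L$-smooth, meaning that $\nabla f$ is $L$-Lipschitz. One step of gradient descent sends $x$ to

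$$\tilde x=x-\eta\nabla f(x).\tag{1}$$

Progress is usually measured by the gap $f(x)-f^*$, the distance to the optima, or the norm $\|\nabla f(x)\|$. Contraction of the first two is understood. The gap contracts if and only if the Polyak-Łojasiewicz (PL) inequality

$$\|\nabla f(x)\|^2\ge 2\mu(f(x)-f^*)\tag{2}$$

holds for some $\mu>0$. The distance to a convex set of optima contracts if and only if $f$ is weak-quasi-strongly-convex (WQSC). Both statements are in Anonymous (n.d.), which is our starting point.

We study the third measure, the only one that can be observed without information about the solution. The Hessian of an $L$-smooth function exists and is symmetric almost everywhere (a.e.). We write $\nabla^2f[v]=\langle\nabla^2f\,v,v\rangle$, and $\Delta_\infty f=\nabla^2f[\nabla f]$ for the infinity Laplacian.

**Definition 1** (Strong convexity along the gradient (SCG)). *For $0<\mu\le L$, an $L$-smooth function $f$ is $\mu$-SCG if*

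$$\Delta_\infty f\ge\mu\|\nabla f\|^2\quad\text{a.e.}$$

Strongly convex functions and linear least squares problems are SCG. The definition says nothing directly about the curvature along the segment from $x$ to $\tilde x$, because the gradient turns along it. It nevertheless gives the full strongly convex rate.

**Proposition 2.** *If $f$ is $L$-smooth and $\mu$-SCG, then for all $x$ and $0<\eta\le1/L$,*

$$\|\nabla f(\tilde x)\|\le(1-\mu\eta)\|\nabla f(x)\|.\tag{3}$$

*Proof.* By continuity, we may assume $\eta<1/L$. For $c\in\mathbb R^n$ and $t\in[0,\eta]$, the equation $y=c+t\nabla f(y)$ has a unique solution $y_t$, which is locally Lipschitz in $(t,c)$. Put $g_t=\nabla f(y_t)$.

Let $Z$ be the null set on which a symmetric Hessian does not exist or Definition 1 fails. The image of $[0,\eta]\times Z$ under the locally Lipschitz map $(t,y)\mapsto(t,y-t\nabla f(y))$ is null. Hence, for a.e. $c$, we have $y_t\notin Z$ for a.e. $t$. Differentiating, with $H=\nabla^2f(y_t)$, gives

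$$g_t'=H(I-tH)^{-1}g_t.$$

The function $\lambda\mapsto\lambda/(1-t\lambda)$ is convex and increasing on $[-L,L]$. Jensen's inequality in an eigenbasis of $H$ yields

$$\langle g_t,g_t'\rangle\ge\frac{\mu}{1-t\mu}\|g_t\|^2.$$

Thus $(1-t\mu)\|g_t\|$ is nondecreasing, and $\|g_0\|\le(1-\eta\mu)\|g_\eta\|$. This extends to all $c$ by continuity. For $c=\tilde x$ we have $y_\eta=x$, which gives (3). $\square$

Let $\mathcal F(\mu,L)$ be the class of $L$-smooth, $\mu$-SCG functions all of whose critical points are global minimizers. Gradient descent contracts function values on this class too.

**Proposition 3.** *Every $f\in\mathcal F(\mu,L)$ attains its minimum and satisfies (2) with the same $\mu$.*

*Proof.* By (3), gradient descent started at $x$ converges to a critical point. By smoothness, the step from an iterate $x_k$ lowers $f$ by at most $(\eta+L\eta^2/2)\|\nabla f(x_k)\|^2$. Summing gives

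$$f(x)-f^*\le\frac{\eta+L\eta^2/2}{1-(1-\mu\eta)^2}\|\nabla f(x)\|^2.$$

Now let $\eta\to0$. $\square$

**Remark:** Neither PL nor WQSC implies SCG. In one dimension an SCG function is convex, whereas $x^2+3\sin^2x$ is nonconvex and has both other properties.

**Contribution:** We show that SCG is also necessary for (3), with no loss in the constant (Theorem 4). We then determine the exponent of $\kappa=L/\mu$ in the deterministic complexity of $\mathcal F(\mu,L)$. Gradient descent needs $O(\kappa\log(1/\varepsilon))$ queries. Under strong convexity, Nesterov's method lowers the exponent from $1$ to $1/2$. Our main result, Theorem 6, is that under SCG it cannot be lowered at all.

## 2 RELATED WORK

The sufficiency of PL is due to Polyak (1963), and its necessity to Abbaszadehpeivasti et al. (2023). Alimisis (2024) characterized contraction of the distance to a unique optimum, and Anonymous (n.d.) extended this to convex sets of optima. The hierarchy of such conditions is described by Karimi et al. (2016; 2026). For convex functions, monotonicity of gradient norms is discussed by Barzilai et al. (2025).

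The closest precursor of Proposition 2 comes from the theory of the infinity Laplacian. A function satisfies $\Delta_\infty f\ge0$ in the viscosity sense exactly when $t\mapsto\sup_y\{f(y)-\|y-c\|^2/(2t)\}$ is convex for small $t$. This criterion was conjectured by Barron et al. (2008) and proved by Juutinen & Saksman (2007); see also Armstrong et al. (2011). The derivative of that function is $\|g_t\|^2/2$ in our notation. The case $\mu=0$ of Proposition 2 is therefore essentially their criterion, read as a statement about gradient descent.

The closest precursor of Theorem 6 is the $\Omega(\kappa\log(1/\varepsilon))$ bound of Yue et al. (2023) for smooth PL functions. Their hard function is not SCG: it has negative curvature along the gradient arbitrarily close to the starting point. We obtain the same exponent on the smaller class $\mathcal F(\mu,L)$. Lower bounds for other relaxations of strong convexity appear in Hinder et al. (2020) and Guille-Escuret et al. (2022). We use the zero-chain and resisting-oracle framework of Nemirovski & Yudin (1983) and Carmon et al. (2020). The new ingredient is a recursive construction of zero-chains that preserves SCG.

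Acceleration is possible when PL is combined with convexity (Necoara et al., 2019) or with suitable aiming conditions (Hermant, 2026). Gupta & Wojtowytsch (2024) prove acceleration in certain nonconvex landscapes, and report that in their experiments the loss is generally convex along the gradient near minimizers. Theorem 6 shows that even a strong, global form of this property is insufficient on its own. We are not aware of an earlier study of the oracle complexity of the SCG class.

## 3 NECESSITY OF SCG CONDITION

**Theorem 4.** *Let $f$ be $L$-smooth and $0<\mu\le L$. The following are equivalent:*

1. *$f$ is $\mu$-SCG.*
2. *Inequality (3) holds for all $x$ and all $\eta\in(0,1/L]$.*
3. *At every $x$, inequality (3) holds along some sequence $\eta\downarrow0$.*

*Proof.* By Proposition 2, it remains to show that the third statement implies the first. Wherever the Hessian exists,

$$\|\nabla f(\tilde x)\|^2=\|\nabla f(x)\|^2-2\eta\,\Delta_\infty f(x)+o(\eta).$$

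Compare this with the square of (3) and let $\eta\downarrow0$. $\square$

SCG functions share another feature with convex ones: the gradient cannot change without getting shorter.

**Proposition 5.** *Let $f$ be $L$-smooth and SCG, and let $\eta=1/(2L)$. If $\|\nabla f(\tilde x)-\nabla f(x)\|=r\|\nabla f(x)\|>0$, then*

$$\|\nabla f(\tilde x)\|^2\le\Big(1-\frac{r^2}{4\log(2/r)}\Big)\|\nabla f(x)\|^2.$$

*Proof.* Note that $r\le1/2$. It suffices to treat a.e. $x$, so we may use the proof of Proposition 2 with $c=\tilde x$. We have

$$\langle g_t,g_t'\rangle=\langle g_t,Hg_t\rangle+t\langle g_t',(I-tH)g_t'\rangle\ge\tfrac t2\|g_t'\|^2,\qquad \|g_t'\|\le\|\nabla f(x)\|/\eta.$$

The second bound and then Cauchy-Schwarz give

$$\frac{r^2}4\|\nabla f(x)\|^2\le\Big(\int_{r\eta/2}^\eta\|g_t'\|\,dt\Big)^2\le\log(2/r)\big(\|g_\eta\|^2-\|g_0\|^2\big).\qquad\square$$

## 4 IMPOSSIBILITY OF ACCELERATION

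The usual hard nonconvex functions force many sharp turns while the gradient norm stays roughly constant. Proposition 5 forbids this, which might suggest that acceleration is possible. We now show that it is not.

A deterministic first-order method chooses $x_j$ as a function of the values and gradients of $f$ at $x_0,\dots,x_{j-1}$. It is defined in every dimension and may know $\mu$ and $L$.

**Theorem 6.** *For every $\delta\in(0,1)$ there is $\kappa_\delta$ with the following property. Let $\kappa=L/\mu\ge\kappa_\delta$ and $J\in\mathbb N$. For every deterministic first-order method, there are a dimension and a function $f\in\mathcal F(\mu,L)$, with $f(x_0)>f^*$, such that for all $j\le J$,*

$$f(x_j)-f^*\ge\tfrac14\,16^{-j/\kappa^{1-\delta}}\big(f(x_0)-f^*\big),\qquad\|\nabla f(x_j)\|\ge\tfrac1{14}\,4^{-j/\kappa^{1-\delta}}\|\nabla f(x_0)\|.$$

Suppose that each coordinate has been assigned a positive integer, its *depth*. Let $V_j$ be the span of the coordinates of depth at most $j$, so that $V_0=\{0\}$. A function $h$ is a *zero-chain* if $\nabla h(V_j)\subseteq V_{j+1}$ for all $j\ge0$.

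**Definition 7.** *An $(L,T)$-lock is a zero-chain $h\in\mathcal F(1,L)$ such that*

$$\min h=0,\qquad h(0)\le3,\qquad\|\nabla h(0)\|\le6,\qquad h\ge2\ \text{ on }V_T.$$

For example, $(x-2)^2/2$ is a $(1,0)$-lock. The main step multiplies $T$ by $N$ while multiplying $L$ by little more than $N$. Below, $C$ denotes absolute constants and $C_N$ denotes constants depending only on $N$. Their values may change from line to line.

**Proposition 8.** *For every sufficiently large integer $N$, the existence of an $(L,T)$-lock implies that of an $(L',T')$-lock with*

$$L'=CN\log N\,(L+C_N),\qquad T'=N(T+2).$$

The second step repeats a lock at geometrically decreasing scales.

**Proposition 9.** *Given an $(L,T)$-lock and $J\in\mathbb N$, there is a zero-chain $g\in\mathcal F(1/10,CL)$ with $\min g=0$, $g(0)\le4$, $\|\nabla g(0)\|\le6$, and $g\ge16^{-j/(T+1)}$ on $V_j$ for all $j\le J$.*

These propositions are proved in Appendices A and B.

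*Proof of Theorem 6.* Fix a large $N$ with $CN\log N\le N^{1+\delta/2}$. Applying Proposition 8 $r$ times to $(x-2)^2/2$ gives an $(L_r,T_r)$-lock with

$$L_r\le C_NN^{(1+\delta/2)r},\qquad T_r+1\ge N^r.$$

Choose the largest $r$ for which this bound and Proposition 9 give $g\in\mathcal F(1/10,\kappa/10)$. For large $\kappa$,

$$T_r+1\ge\kappa^{1/(1+\delta/2)}/C_N\ge\kappa^{1-\delta}.$$

Let $g$ have $n$ variables, and run the method in dimension $n+J$. After a translation, $x_0=0$. Put $f(x)=10\mu\,g(U^\top x)$, where $U$ has $n$ orthonormal columns. Then $f\in\mathcal F(\mu,L)$.

We choose $U$ adaptively. Once $x_j$ is known, choose the columns of depth $j+1$ orthogonal to $x_0,\dots,x_j$ and to all earlier columns. At $j=J$, choose all remaining columns in this way. Then $U^\top x_j\in V_j$. By the zero-chain property, the answer at $x_j$ involves only columns already chosen, so the construction is consistent.

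The first inequality now follows from Proposition 9. For the second, use $\|\nabla g\|^2\ge g/5$ from Proposition 3, together with $6\sqrt5<14$. $\square$

**Remark:** The idea of Proposition 8 is as follows. A clock variable $s$ runs down a valley with $N$ bends. Bend $k$ moves a new coordinate $y_k$ from $0$ to $1$. We make the valley very narrow and adjust its slope by arc length, so that following a bend costs almost no gradient norm.

Each bend grows exponentially from size about $1/N$ to size $1$. At each of these $O(\log N)$ scales, a rescaled copy of the old lock hides the direction $y_k$. Gradient flow can open the smallest copies, whose gradients are negligible. An algorithm needs about $T$ queries to open any copy, whatever its size. Finally, steep walls enforce the order of the bends. The stiffness of the valley and of the walls never multiplies the Hessian of the old lock, so it enters only the additive constant $C_N$.

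## 5 CONCLUSION

Contraction of gradient norms is characterized by SCG, and gradient descent has the optimal exponent of $\kappa$ on $\mathcal F(\mu,L)$ among deterministic methods. Our arguments leave the following questions open.

- Can $\kappa^{1-\delta}$ be replaced by $\kappa$, or does Proposition 5 allow a subpolynomial gain?
- Does Theorem 6 extend to all randomized methods?
- Is acceleration possible when SCG and WQSC hold together?
- Must every critical point of an $L$-smooth SCG function be a global minimizer? We imposed this in the definition of $\mathcal F(\mu,L)$, which only strengthens the lower bound.

## REFERENCES

H. Abbaszadehpeivasti, E. de Klerk, and M. Zamani. Conditions for linear convergence of the gradient method for non-convex optimization. *Optim. Lett.*, 2023.

F. Alimisis. Characterization of optimization problems that are solvable iteratively with linear convergence. arXiv:2402.12090, 2024.

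Anonymous. Characterizing linear convergence in optimization: Polyak-Łojasiewicz inequality and weak-quasi-strong-convexity. Manuscript, n.d.

S. Armstrong, M. Crandall, V. Julin, and C. Smart. Convexity criteria and uniqueness of absolutely minimizing functions. *Arch. Ration. Mech. Anal.*, 2011.

E. Barron, L. Evans, and R. Jensen. The infinity Laplacian, Aronsson's equation and their generalizations. *Trans. Amer. Math. Soc.*, 2008.

G. Barzilai, O. Shamir, and M. Zamani. Are convex optimization curves convex? arXiv:2503.10138, 2025.

Y. Carmon, J. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.

C. Guille-Escuret, A. Ibrahim, B. Goujaud, and I. Mitliagkas. Gradient descent is optimal under lower restricted secant inequality and upper error bound. *NeurIPS*, 2022.

K. Gupta and S. Wojtowytsch. Nesterov acceleration in benignly non-convex landscapes. arXiv:2410.08395, 2024.

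J. Hermant. Acceleration for Polyak-Łojasiewicz functions with a gradient aiming condition. arXiv:2602.10022, 2026.

O. Hinder, A. Sidford, and N. Sohoni. Near-optimal methods for minimizing star-convex functions and beyond. *COLT*, 2020.

P. Juutinen and E. Saksman. Hamilton-Jacobi flows and characterization of solutions of Aronsson equations. *Ann. Sc. Norm. Super. Pisa*, 2007.

H. Karimi, J. Nutini, and M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak-Łojasiewicz condition. *ECML PKDD*, 2016.

H. Karimi, J. Nutini, and M. Schmidt. The Polyak-Łojasiewicz paper: a 10-year retrospective. arXiv:2611.17745, 2026.

I. Necoara, Y. Nesterov, and F. Glineur. Linear convergence of first order methods for non-strongly convex optimization. *Math. Program.*, 2019.

A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

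B. Polyak. Gradient methods for the minimisation of functionals. *USSR Comput. Math. Math. Phys.*, 1963.

P. Yue, C. Fang, and Z. Lin. On the lower bound of minimizing Polyak-Łojasiewicz functions. *COLT*, 2023.

## A PROOF OF PROPOSITION 8

Fix an $(L,T)$-lock $h$. Proposition 3 and smoothness give

$$2h\le\|\nabla h\|^2\le2Lh.\tag{4}$$

All functions below have locally Lipschitz gradients. First-order statements hold everywhere. Second-order statements exclude the breakpoints of the piecewise formulas and the exceptional points of $h$. These form null sets; in particular, the positive level sets of $h$ are null by (4). Dots denote derivatives along the straight line in the direction under consideration.

### A.1 A mask

Fix smooth functions $\rho_0,\rho_1\ge0$, supported in $[-1,1]$ and $[-\frac12,\frac12]$ respectively, with $\sum_{i\in\mathbb Z}\rho_0(t-i)^2=1$ and $\rho_1=1$ near $0$. For $u=(t,z)$, put $\rho(u)=e^t\rho_0(t)\rho_1(z)$. Since $\rho$ is nonnegative with bounded Hessian, $\|\nabla\rho\|^2\le C\rho$.

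Let $q(z,w)=q_1(w)+2zq_2(w)$, where:

- $q_2$ is smooth, equals $0$ for $w\le3/2$, and equals $1$ for $w\ge2$;
- $q_1$ is $C^2$ and nondecreasing, equals $C_0(w-1)_+^3$ for $w\le4$, and is constant for $w\ge5$.

Fix $C_0$ so large that, for $|z|\le1/2$, we have $q,q_w\ge0$ for all $w$, and $q_w\ge(w-1)^2$ and $q_{ww}\ge w-1$ for $w\in[1,4]$. Define

$$\Gamma(u,w)=\rho(u)^2q(z,w)+\chi(w),\qquad\chi(w)=C_1\int_0^w\min\{(r-3)_+,2\}\,dr.$$

Fix $C_1\ge1$ so large that $\Gamma_{ww}\ge1$ for $3<w<5$. For $R\ge1$, set

$$G(u,x)=\Gamma(u,h(Rx))\ge0,\qquad\theta=\rho(u)\min\{(h(Rx)-1)_+,1\}.$$

**Lemma 10.** *With $C$ independent of $R$, we have $\|\nabla_uG\|\le C\theta$ and $\|\nabla_xG\|\ge R\theta^2/C$. Moreover, for all $u,\xi\in\mathbb R^2$ and a.e. $x$,*

$$\nabla^2G[(\xi,\nabla_xG)]\ge\|\nabla_xG\|^2-C\theta(1+\|\xi\|^2).$$

*Proof.* Write $w=h(Rx)$ and $g=\nabla_xG=R\Gamma_w\nabla h$. The definitions give

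$$\|\nabla_u\Gamma\|+\|\nabla_u^2\Gamma\|\le C\theta,\qquad\Gamma_w\ge\theta^2/C.$$

Together with (4), this proves the first two claims. In the direction $(\xi,g)$,

$$\dot w=R^2\Gamma_w\|\nabla h\|^2,\qquad\Gamma_w\dot w=\|g\|^2,\qquad\ddot w=R^4\Gamma_w^2\Delta_\infty h\ge\|g\|^2,$$

and

$$\nabla^2G[(\xi,g)]=\nabla_u^2\Gamma[\xi]+2\dot w\langle\nabla_u\Gamma_w,\xi\rangle+\Gamma_{ww}\dot w^2+\Gamma_w\ddot w.$$

The first term is at least $-C\theta\|\xi\|^2$ and the last is nonnegative. If $w<1$, or if $w<3$ and $\rho=0$, then $g=0$ and we are done. If $w>5$, the middle terms vanish and $\Gamma_w\ge1$, so the last term suffices.

In the remaining cases $1<w<5$ and $\Gamma_{ww}>0$, with

$$\Gamma_{ww}\ge\rho^2(w-1)/C,\qquad\|\nabla_u\Gamma_w\|^2\le C\rho^3(w-1)^4.$$

By Young's inequality, the middle terms sum to at least $\frac12\Gamma_{ww}\dot w^2-C\theta\|\xi\|^2$. If $w>3$, then (4) gives

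$$\tfrac12\Gamma_{ww}\dot w^2\ge\tfrac12R^2\|\nabla h\|^2\|g\|^2\ge\|g\|^2.$$

If $w<3$, then $\Gamma_w\le C\rho^2(w-1)^2$, and

$$\tfrac12\Gamma_{ww}\dot w^2\ge\Gamma_w\dot w-\frac{\Gamma_w^2}{2\Gamma_{ww}}\ge\|g\|^2-C\theta.\qquad\square$$

### A.2 One bend

Let $K\ge4$. Define $p$ by $p(1)=0$, by $p'(z)=z$ for $|z|\ge4$, and by letting $p'$ interpolate linearly between

$$(-4,-4),\quad(0,-2),\quad(1-1/K,-1),\quad(1+1/K,1),\quad(4,4).$$

Then $p\ge0$. For $|z-1|\le1/K$ we have $p(z)=\frac K2(z-1)^2$, and elsewhere $|p'|\ge1$. The function $\hat p(z)=p(z)-z^2/2$ satisfies $|\hat p|,|\hat p'|\le C$ and $\hat p''\ge-1/2$, and $\hat p'$ vanishes outside $[-4,4]$.

Let $m\ge2$ be an integer. For $\tau\in[0,m]$ and $y\in\mathbb R$, put

$$a=e^{\tau-m},\qquad a_i=e^{i-m},\qquad z=y/a,\qquad\nu(\tau)=\sum_{i=1}^m\rho_0(\tau-i)^2.$$

Note that $\nu(0)=0$ and $\nu=1$ on $[1,m]$. With $x=(x_1,\dots,x_m)$ consisting of $m$ copies of the variable of $h$, define

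$$E(\tau,y,x)=\frac{y^2}2+\nu(\tau)a^2\hat p(z)+\sum_{i=1}^ma_i^2\,G\big((\tau-i,z),x_i/a_i\big).$$

**Lemma 11.** *There is an absolute choice of $R$ for which the following hold, with $C$ independent of $K$ and $m$.*

*(i) $E\ge0$, $|E_\tau|\le Ca^2$ and $|E_y|\le|y|+Ca$.*

*(ii) If $y=0$ and $h(Rx_i/a_i)\ge2$ for all $i$, then $E_y=0$.*

*(iii) If $\tau\ge1$ and $|z-1|\ge1/K$, then $E_y^2+\|\nabla_xE\|^2\ge a^2/4$.*

*(iv) For every $\tau$, a.e. $(y,x)$, and all $t,v\in\mathbb R$, subject to $v=E_y$ if $|z|<1/2$,*

$$\nabla^2E[(t,v,\nabla_xE)]\ge\tfrac18\big(v^2+\|\nabla_xE\|^2\big)-Ca^2t^2-a^2\mathbf 1_{0<\tau<1}.$$

*Proof.* Let $\theta$ now denote the largest of the quantities $\theta$ attached to the $m$ masks. At most two of them are nonzero, and for those, $a_i/a\in[1/e,e]$ and $|z|<1/2$. Lemma 10 gives

$$\|\nabla_xE\|\ge Ra\theta^2/C.\tag{5}$$

(i) The first two terms of $E$ sum to $(1-\nu)y^2/2+\nu a^2p(z)\ge0$. The derivative bounds follow by differentiation.

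(ii) Under these hypotheses, $E_y=\nu ap'(0)+2a\sum_i\rho_0(\tau-i)^2=0$.

(iii) For $\tau\ge1$ we have $|E_y-ap'(z)|\le C\theta a$. If $C\theta\le1/2$, then $|E_y|\ge a/2$. Otherwise (5) gives the claim for large $R$.

(iv) Along the given direction, $a\dot z=v-azt$ and $a^2\ddot z=-2atv+a^2zt^2$. By the properties of $\hat p$, the first two terms of $E$ contribute at least

$$\tfrac12v^2-C(a|tv|+a^2t^2)\ge\tfrac14v^2-Ca^2t^2.$$

By Lemma 10, the masks contribute at least $\|\nabla_xE\|^2-C\theta(a^2+a^2t^2+v^2)$. This includes the terms $a_i^2G_z\ddot z$. If $\theta>0$, then $|v|=|E_y|\le Ca$. The total is therefore at least

$$\tfrac14v^2+\|\nabla_xE\|^2-Ca^2t^2-C\theta a^2.$$

If $C\theta>1/32$, then (5) bounds the last error by $\frac12\|\nabla_xE\|^2$ for large $R$. If $0<C\theta\le1/32$, then either $0<\tau<1$, or (iii) bounds that error by $\frac18(v^2+\|\nabla_xE\|^2)$. $\square$

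From now on $R$ is fixed and absorbed into $C$.

### A.3 Assembling $N$ bends

We choose parameters in this order: a small absolute constant $\alpha>0$, a large integer $N$, a large $M$ depending on $N$, and a large $M'$ depending on $N$ and $M$. None depends on $h$. Until the final rescaling, $C$ is independent of $\alpha$.

Let $m=\lceil\log N\rceil$. Choose $\ell\in[2,Cm/\alpha^2]$ and a smooth $\zeta$ that equals $0$ on $(-\infty,0]$ and $m$ on $[\ell-1,\infty)$, with $0\le\zeta'\le\alpha^2$ and $|\zeta''|\le\alpha^2$. Put

$$S=N\ell,\qquad\lambda=\frac\alpha{10S},\qquad K=\frac1\lambda.$$

We need three nondecreasing functions.

- The gate $\gamma$ is smooth, equals $0$ on $(-\infty,0.5]$, and equals $1$ on $[0.6,\infty)$.
- The function $\beta$ is smooth, equals $0$ on $(-\infty,0.6]$, equals $11S$ on $[0.7,\infty)$, and satisfies $\beta''\le C$ wherever $\beta'\le1$. To obtain it, let $\beta'$ rise to $2$ along a fixed profile on $[0.6,0.62]$, stay at least $2$ until $0.68$, and then decrease to $0$.
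- The wall $\Theta$ vanishes on $(-\infty,0]$ and has $\Theta'(w)=e^{M\min\{w,11S\}}-1$ for $w\ge0$. Thus $\Theta''=M(1+\Theta')$ on $(0,11S)$.

Define

$$A(s)=\sum_{k=1}^Ne^{\zeta(s-(k-1)\ell)-m},\qquad\varphi(s)=\int_{10S}^s\lambda(r-10S)\sqrt{1+A'(r)^2}\,dr.$$

For $(k-1)\ell\le s<k\ell$, let $a(s)$ be the $k$-th summand of $A$, which is the only one that varies there. Set $a(s)=0$ outside $[0,S)$. Then $|A'|,|A''|\le2\alpha^2a(s)$, and

$$\varphi''=\lambda\sqrt{1+A'^2}+\frac{\varphi'A'A''}{1+A'^2}.\tag{6}$$

Also, $\varphi'\ge-2\alpha$ on $[0,\infty)$, and $\varphi'\le-0.9\alpha$ on $[0,S]$.

The new variables are $s$, $y_1,\dots,y_N$, and blocks $x_k=(x_{k,1},\dots,x_{k,m})$. With the convention $\gamma(y_0)=1$, put

$$\tau_k=\gamma(y_{k-1})\,\zeta(s-(k-1)\ell),\qquad W_k=s-k\ell+1-\beta(y_k),$$

$$F=\varphi(s)+\sum_{k=1}^N\big[E(\tau_k,y_k,x_k)+\Theta(W_k)\big]+\frac{M'}2(s-10S)_+^2.$$

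Every term is nonnegative, and $F=0$ at $s=10S$, $y_k=1$, $x_k=0$.

**Lemma 12.** *We have $\Delta_\infty F\ge\frac\lambda6\|\nabla F\|^2$ a.e., and $F=0$ at every critical point.*

*Proof.* Write

$$\sigma=\partial_sF,\qquad v_k=\partial_{y_k}F,\qquad D_k=v_k^2+\|\nabla_{x_k}F\|^2,\qquad D=\sum_kD_k,\qquad\Lambda=\sum_k\Theta'(W_k).$$

Thus $\|\nabla F\|^2=\sigma^2+D$. At most one $\partial_s\tau_k$ is nonzero, so Lemma 11(i) gives

$$|\sigma-\varphi'-\Lambda-M'(s-10S)_+|\le C\alpha^2\,\mathbf 1_{0\le s<S}.\tag{7}$$

In particular, $\sigma\ge\Lambda-3\alpha$ for $s\ge0$. Furthermore,

$$v_k=E_y(\tau_k,y_k,x_k)-\Theta'(W_k)\beta'(y_k)+E_\tau(\tau_{k+1},y_{k+1},x_{k+1})\,\gamma'(y_k)\zeta(s-k\ell),\tag{8}$$

where the last term is absent for $k=N$. Hence $v_k=E_y$ whenever $y_k\le1/2$, and Lemma 11(iv) applies to every bend. Differentiating twice in the direction $\nabla F$ gives

$$\Delta_\infty F\ge\varphi''\sigma^2+\frac D8+\sum_kQ_k+M'\sigma^2\mathbf 1_{s>10S}-\mathcal E,\tag{9}$$

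where

$$Q_k=\Theta''(W_k)\dot W_k^2-\Theta'(W_k)\beta''(y_k)v_k^2,\qquad\dot W_k=\sigma-\beta'(y_k)v_k,$$

$$\mathcal E=\sum_ke^{2\tau_k-2m}\big(C\dot\tau_k^2+C|\ddot\tau_k|+\mathbf 1_{0<\tau_k<1}\big).$$

A given $v_k$ enters $Q_k$ and $\mathcal E$ only when $y_k\in[0.5,0.7]$.

*Case 1: $s\ge11S$.* Here $\varphi''=\lambda$, $\sigma\ge M'S$, and no $\tau_k$ depends on $s$. By (8), $\mathcal E$ and the negative parts of the $Q_k$ are bounded in terms of $N$ and $M$. For large $M'$, (9) is at least $\lambda\sigma^2+D/8$.

*Case 2: $s<11S$ and some $W_k\ge1$.* Here $s\ge0$, all $W_k<11S$, and $\sigma\ge\Lambda/2\ge(e^M-1)/2$. For $y_k\in[0.5,0.7]$, (8) gives $-C_N\sigma\le v_k\le C_N$, with $C_N$ independent of $M$. Thus $\dot W_k\ge\sigma/2$ for all $k$ once $M$ is large. Every $k$ with $W_k>0$ then has

$$Q_k\ge(1+\Theta'(W_k))(M/4-C_N)\sigma^2\ge M\sigma^2/8.$$

Since $|\varphi''|\sigma^2+\mathcal E\le C_N\sigma^2$, (9) is at least $\sigma^2+D/8$ for large $M$.

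In the remaining cases, $s<11S$ and all $W_k<1$. For each $k$, either $s<k\ell$ or $y_k>0.6$. Hence $\tau_k=\zeta(s-(k-1)\ell)$ for all $k$ throughout this open region, and the last term in (8) vanishes. If $0\le s<S$, let $k_0$ be the index with $(k_0-1)\ell\le s<k_0\ell$. Equations (6) and (9) give

$$\Delta_\infty F\ge\lambda\sigma^2+\frac D8+\sum_kQ_k-C\alpha^2a(s)^2\sigma^2-e^{2-2m}\mathbf 1_{0<\tau_{k_0}<1}.\tag{10}$$

Both error terms are absent if $s\notin[0,S)$.

*Case 3: some $W_k\in(0,1)$.* For every such $k$, we have $\tau_k=m$ and $y_k<0.7$. If $y_k\ge0.6$, then $E_y=p'(y_k)\in[-2,-1]$. It follows from (8) that $|v_k|\ge|E_y|$ whether or not $y_k\ge0.6$, so $D_k\ge1/4$ by Lemma 11(iii). Omitting arguments, we also have

$$\dot W_k=\sigma+\beta'|v_k|\ge\Theta'-3\alpha+\beta'|v_k|.$$

We claim that

$$\Theta'\beta''v_k^2\le\tfrac12\Theta''\dot W_k^2+\tfrac1{32}v_k^2.$$

We may assume $\beta''>0$, so that $1\le|v_k|\le2+\Theta'\beta'$. There are three possibilities.

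- If $\beta'\le1$ and $\Theta'\le6\alpha$, then $\Theta'\beta''\le C\alpha\le1/32$.
- If $\beta'\le1$ and $\Theta'>6\alpha$, then $\dot W_k\ge\Theta'/2\ge\alpha|v_k|$.
- If $\beta'>1$, then $\dot W_k\ge|v_k|-3\alpha\ge\alpha|v_k|$.

In the last two, the claim follows from $\Theta''\ge M\Theta'$ once $M\ge2\alpha^{-2}\max\beta''$.

Thus $Q_k\ge\dot W_k^2-v_k^2/32$ for every $k$ with $W_k>0$. For any one of these, $-3\alpha\le\sigma\le\dot W_k$, so $\sigma^2\le\dot W_k^2+9\alpha^2$. For small $\alpha$ and large $N$, the errors in (10) sum to at most

$$\dot W_k^2+\tfrac1{128}\le\dot W_k^2+\tfrac1{32}D.$$

Hence $\Delta_\infty F\ge\lambda\sigma^2+D/16$.

*Case 4: all $W_k\le0$.* The $Q_k$ vanish a.e. By (10), we may assume $0\le s<S$. Then (7) gives $\alpha/2\le|\sigma|\le3\alpha$.

If $\tau_{k_0}\le1$, the errors in (10) are at most $C/N^2$. Since $\lambda\ge\alpha^3/(CN\log N)$, this is at most $\lambda\sigma^2/2$ for large $N$.

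If $\tau_{k_0}>1$ and $|y_{k_0}/a(s)-1|\ge1/K$, then $D\ge a(s)^2/4$ by Lemma 11(iii). The error is at most $C\alpha^4a(s)^2\le D/16$.

Otherwise, we are at the bottom of the valley. Discarding the null set where $s$ is a multiple of $\ell$, we can write locally $F=F_1+F_2$, where

$$F_1=\varphi(s)+\frac K2\big(y_{k_0}-a(s)\big)^2$$

and $F_2$ depends only on the other variables. The summands of $F_2$ are bends with constant $\tau_k\in\{0,m\}$ and masks with $\rho=0$, all in separate variables. Lemmas 10 and 11 give $\Delta_\infty F_2\ge\|\nabla F_2\|^2/8$.

Put $v=v_{k_0}$ and $r=v-A'\sigma$. Since $\sigma=\varphi'-A'v$, we have $v=(r+A'\varphi')/(1+A'^2)$. The second term of (6) now cancels exactly:

$$\Delta_\infty F_1=Kr^2+(\varphi''-vA'')\sigma^2=Kr^2+\Big(\lambda\sqrt{1+A'^2}-\frac{rA''}{1+A'^2}\Big)\sigma^2.$$

Using $K=1/\lambda$, $|\sigma|\le1$ and $v^2\le2r^2+2\sigma^2$, we obtain

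$$\Delta_\infty F_1\ge Kr^2+\lambda\sigma^2-|r|\sigma^2\ge\tfrac12(Kr^2+\lambda\sigma^2)\ge\tfrac\lambda6(\sigma^2+v^2).$$

This proves the differential inequality in all cases.

*Critical points.* In Cases 1 and 2 we have $\sigma>0$, and in Case 3 we have $D\ge1/4$. In Case 4, (7) shows that $\sigma=0$ only at $s=10S$. There all $\tau_k=m$, and $D=0$ forces $|y_k-1|<1/K$ by Lemma 11(iii), hence $y_k=1$. Finally, $\nabla_{x_k}F=0$ and (4) force $h(Rx_{k,i}/a_i)\le3$ for all $i$. Thus $F=0$. $\square$

### A.4 The new lock

*Smoothness.* Fix $M$ and $M'$, and absorb them into $C_N$. The Hessian of $F$ in the $x$ variables is block diagonal, with blocks

$$R^2\big(\Gamma_w\nabla^2h+\Gamma_{ww}\nabla h\nabla h^\top\big).$$

The derivatives of $\Gamma$ up to order two are bounded by absolute constants. Both $\Gamma_{ww}$ and $\nabla_u\Gamma_w$ vanish where $h>5$, and elsewhere $\|\nabla h\|^2\le10L$. So these blocks have norm at most $CL$, and the mixed block between $x$ and $(s,y)$ has norm at most $C_N\sqrt L$. The $(s,y)$ block has norm at most $C_N$, since $\Theta'$ and $\Theta''$ are bounded and $\hat p'$ and $\rho$ have compact support. Therefore $F$ is $(CL+C_N)$-smooth.

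*Zero-chain property.* Let $d_k=1+(k-1)(T+2)$. Give $s$ depth $1$ and $y_k$ depth $d_{k+1}$. Give each coordinate of $x_{k,i}$ its depth for $h$, increased by $d_k$. Consider a point of $V_j$.

- If $j<d_k$, then $\tau_k=0$ and $x_k=0$. Since $h(0)\le3$, we have $\nabla_{x_k}F=0$.
- If $j\ge d_k$, then $\nabla_{x_{k,i}}F$ is a multiple of $\nabla h(Rx_{k,i}/a_i)$, so it involves only depths at most $j+1$.
- If $y_k$ has depth greater than $j+1$, then $j\le d_k+T$. Hence $y_k=0$ and $h(Rx_{k,i}/a_i)\ge2$ for all $i$. Lemma 11(ii) and (8) give $v_k=0$.

Thus $F$ is a zero-chain.

*Values.* On $V_{N(T+2)}$ we have $y_N=0$, so

$$F\ge\varphi(s)+\Theta(s-S+1)\ge\varphi(S)=40.5\,\lambda S^2.$$

The second inequality holds because $\varphi$ decreases for $s\le S$, while the middle expression increases for $s\ge S$. Moreover,

$$F(0)=\varphi(0)\le\varphi(S)+2\alpha S=60.5\,\lambda S^2.$$

Hence $F\ge\frac23F(0)$ on $V_{N(T+2)}$. We also have $\|\nabla F(0)\|=\alpha$ and $F(0)\ge\alpha^2/(2\lambda)$.

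Finally, set

$$h_{\rm new}(X)=\frac3{F(0)}\,F\Big(\sqrt{2F(0)/\lambda}\;X\Big).$$

This rescaling multiplies the Hessian by $6/\lambda\le CN\log N$. By Lemma 12, $h_{\rm new}\in\mathcal F(1,L')$. It has minimum $0$, equals $3$ at the origin, and is at least $2$ on $V_{N(T+2)}$. Also $\|\nabla h_{\rm new}(0)\|^2=18\alpha^2/(\lambda F(0))\le36$. It is therefore the required lock. $\square$

## B PROOF OF PROPOSITION 9

Let $h$ be the given lock. Define

$$\Psi(t)=\begin{cases}-1/8,&t\le-1/4,\\ t+2t^2,&-1/4\le t\le0,\\ t,&t\ge0,\end{cases}\qquad\omega(w)=\begin{cases}w/2-w^2/8,&w\le2,\\ 1/2,&w\ge2.\end{cases}$$

Set $g_0=h$ and, recursively,

$$g_{k+1}(x,x')=h(x)+\Psi\big(b(x')-\omega(h(x))\big),\qquad b(x')=\tfrac1{16}g_k(4x').$$

We show that $g=g_J$ has the required properties. Since $\Psi(t)\ge t$ and $0\le\omega(h)\le h/2$,

$$h/2+b\le g_{k+1}\le h+b.\tag{11}$$

Hence $\min g_k=0$ and $g_k(0)\le4$ for all $k$. Put $\pi=\Psi'\in[0,1]$ and $c=1-\pi\omega'\in[1/2,1]$. Then

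$$\nabla g_{k+1}=(c\nabla h,\ \pi\nabla b).$$

At a critical point, $h=0$, so $\pi=1$ and $\nabla b=0$. By induction, every critical point is a minimizer.

*Zero-chain property and values.* Increase the depths of the coordinates of $x'$ by $T+1$. On $V_T$ we have $h\ge2$ and $b=b(0)\le1/4$, so $\pi=0$. By induction, $g_{k+1}$ is a zero-chain with $\|\nabla g_{k+1}(0)\|\le6$. By (11) and induction, $g_k\ge16^{-\lfloor j/(T+1)\rfloor}$ on $V_j$ whenever $j<(k+1)(T+1)$.

*The SCG property.* On level sets where $\Psi''$ or $\omega''$ is undefined, the gradient of the argument vanishes a.e., and we read the corresponding Hessian term as zero. Suppose that $g_k$, and hence $b$, is $\frac1{10}$-SCG. Write $P=\|\nabla h\|^2$ and $Z=\|\nabla b\|^2$. Since $\omega''\le0$,

$$\Delta_\infty g_{k+1}\ge c^3P+\tfrac1{10}\pi^3Z+\Psi''\,(\pi Z-\omega'cP)^2.$$

As $c^3-c^2/10\ge1/10$, it suffices to prove

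$$\tfrac1{10}\pi^2(1-\pi)Z\le\tfrac1{10}P+\Psi''\,(\pi Z-\omega'cP)^2.$$

This is clear if $\pi\in\{0,1\}$ or $\pi Z\le P$. Otherwise $\Psi''=4$, and the last term is at least $(\pi Z)^2$. In that case (4) gives

$$1-\pi=4(\omega-b)\le2h\le P<\pi Z,$$

so the left side is at most $(\pi Z)^2$.

*Smoothness, uniformly in $J$.* Write the variables of $g$ as blocks $x_0,\dots,x_J$, and put $u_k=16^{-k}h(4^kx_k)$. Each $u_k$ is $L$-smooth and nonnegative. We have $g=B_0$, where

$$B_J=u_J,\qquad B_k=u_k+16^{-k}\Psi\big(16^kB_{k+1}-\omega(16^ku_k)\big).$$

By (11), $B_k\ge\frac12\sum_{j\ge k}u_j$. Also $\partial B_k/\partial u_j\in[0,1]$. For any vector $\xi$,

$$\nabla^2B_k[\xi]=c\nabla^2u_k[\xi]-\pi\omega''16^k\langle\nabla u_k,\xi\rangle^2+\pi\nabla^2B_{k+1}[\xi]+\Psi''16^k\langle\nabla B_{k+1}-\omega'\nabla u_k,\xi\rangle^2.$$

Wherever $\omega'$ or $\omega''$ is nonzero, $16^k\|\nabla u_k\|^2\le4L$. Let $k_1<k_2<\cdots$ be the levels at which $\Psi''\ne0$. Iterating the last identity gives

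$$|\nabla^2g[\xi]|\le CL\|\xi\|^2+8\sum_i16^{k_i}\langle\nabla B_{k_i+1},\xi\rangle^2.\tag{12}$$

At these levels $B_{k_i+1}\le16^{-k_i}/2$, so $\sum_{j>k_i}\|\nabla u_j\|^2\le2L\cdot16^{-k_i}$. Let $\xi^{(i)}$ be the part of $\xi$ in the blocks $k_i<j\le k_{i+1}$, the last part extending to $J$. Cauchy-Schwarz on each part gives

$$4^{k_i}|\langle\nabla B_{k_i+1},\xi\rangle|\le\sqrt{2L}\sum_{i'\ge i}4^{i-i'}\|\xi^{(i')}\|.$$

By Young's convolution inequality, the sum in (12) is at most $CL\|\xi\|^2$. Hence $g$ is $CL$-smooth. $\square$
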